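# A short proof that SeLRAP is at least as accurate as the sequentially truncated HOSVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential low-rank approximation and projection (SeLRAP) approximates a tensor by one of low multilinear rank (mrank) in finitely many steps. Goulart and Comon proved that, for third-order tensors and mrank $(1,L,L)$, its Frobenius error never exceeds that of the sequentially truncated higher-order SVD (SeMP), when both methods share the same dimension reduction stage. We derive this theorem from least-squares optimality and the Pythagorean theorem, in a single chain of inequalities. The proof uses no property of singular vectors other than orthonormality. It applies unchanged to every order $N\ge2$ and every target mrank, and so settles the general comparison left open by those authors. It also yields an exact expression for the gain over SeMP, and shows that the squared error of SeLRAP is at most $N$ times the optimal one.

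**Key words.** Multilinear rank, low-rank approximation, sequential truncation, least squares, tensor.

**AMS subject classifications.** 15A69, 65F99.

## 1. Introduction

Compressing a multiway array often amounts to choosing a small subspace for each of its modes. Given $\mathcal X\in\bigotimes_{n=1}^N\mathbb C^{I_n}$ and $\mathbf m=(R_1,\dots,R_N)$, with $N\geq 2$ and $1\le R_n\le I_n$, the corresponding least-squares problem is

$$\varepsilon^\star\triangleq\min_{\operatorname{mrank}(\mathcal Y)\le\mathbf m}\|\mathcal X-\mathcal Y\|_F^2. \tag{1}$$

Iterative methods for (1), such as alternating least squares (ALS) [4, 8], are commonly started from a cheap non-iterative approximation. The classical choice is the truncated higher-order SVD (THOSVD) [3], which treats the modes independently. Vannieuwenhoven, Vandebril and Meerbergen [9] instead compress each mode before examining the next. Following [6], we refer to their method as sequentially optimal modal projections (SeMP).

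For rank-one approximation, da Silva, Comon and de Almeida [1, 2] followed such a compression with a backward sequence of projections. Their algorithm is called SeROAP. For third-order tensors, they proved that it is no less accurate than THOSVD [1, Proposition 4.1] and SeMP [2]. Goulart and Comon [6, 7] extended the algorithm to arbitrary mranks under the name SeLRAP. Their main result [6, Theorem 5] extends the comparison with SeMP to third-order tensors and $\mathbf m=(1,L,L)$. For other mranks they report numerical evidence, and note that the projector on which their analysis rests becomes hard to handle [6, subsection 3.3.3].

### 1.1. A proof by least squares

Each backward step of SeLRAP chooses the best factor matrix in a linear least-squares problem, and the factor used by SeMP is one of the candidates. This observation and the Pythagorean theorem prove the comparison for all $N$ and $\mathbf m$ (Theorem 3), without calculating any projector.

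Both ingredients are standard. The Pythagorean identity (7) below is the one-mode form of the error decomposition in [9]. The fact that refitting a factor cannot increase the error is the usual monotonicity argument for ALS [4, 8], and [1, Proposition 4.2] applies this kind of argument to an iterative rank-one refinement. Our contribution is to apply them to the backward stage of SeLRAP. We know of no earlier proof along these lines, and of none covering general $N$ and $\mathbf m$.

### 1.2. Definitions and notation

We write $\mathbf X_{\langle n\rangle}$ for the mode-$n$ unfolding of $\mathcal X$. The mode-$n$ product is given by $(\mathcal X\bullet_n\mathbf A)_{\langle n\rangle}=\mathbf A\mathbf X_{\langle n\rangle}$, and products along distinct modes commute. The tuple $\operatorname{mrank}(\mathcal X)$ lists the ranks of the unfoldings, and tuples are compared entry by entry. The superscripts $H$ and $\dagger$ denote the conjugate transpose and the Moore–Penrose inverse. For each algorithm, $\hat{\mathcal X}_{\rm Alg}$ is its output and $\varepsilon_{\rm Alg}\triangleq\|\mathcal X-\hat{\mathcal X}_{\rm Alg}\|_F^2$.

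### 1.3. Organization

Section 2 defines the algorithms and recalls the known comparison. Section 3 contains the new proof, in subsection 3.2, and its consequences. Section 4 concludes.

## 2. State of the art

### 2.1. Truncated higher-order SVD

Let $\mathbf P^{(n)}$ be the orthogonal projector onto the span of the first $R_n$ left singular vectors of $\mathbf X_{\langle n\rangle}$. Then $\hat{\mathcal X}_{\rm THOSVD}=\mathcal X\bullet_1\mathbf P^{(1)}\cdots\bullet_N\mathbf P^{(N)}$.

### 2.2. Sequential truncation

The *dimension reduction stage* starts from $\mathcal W^{(1)}=\mathcal X$ and sets

$$\mathcal W^{(n+1)}=\mathcal W^{(n)}\bullet_n\mathbf U^{(n)H},\qquad n=1,\dots,N, \tag{2}$$

where $\mathbf U^{(n)}\in\mathbb C^{I_n\times R_n}$ consists of the first $R_n$ left singular vectors of $\mathbf W^{(n)}_{\langle n\rangle}$. SeMP then expands the core $\mathcal S^{(N+1)}=\mathcal W^{(N+1)}$ with the same factors:

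$$\mathcal S^{(n)}=\mathcal S^{(n+1)}\bullet_n\mathbf U^{(n)},\qquad n=N,\dots,1. \tag{3}$$

Its output is $\hat{\mathcal X}_{\rm SeMP}=\mathcal S^{(1)}$.

### 2.3. Sequential truncation with backward projections

SeLRAP also begins with (2). Its *projection stage* starts from $\mathcal Z^{(N)}=\mathcal S^{(N)}$ and projects the rows of $\mathbf W^{(n)}_{\langle n\rangle}$ orthogonally onto the row space of $\mathbf Z^{(n+1)}_{\langle n\rangle}$:

$$\mathbf Z^{(n)}_{\langle n\rangle}=\mathbf W^{(n)}_{\langle n\rangle}\big(\mathbf Z^{(n+1)}_{\langle n\rangle}\big)^{\dagger}\,\mathbf Z^{(n+1)}_{\langle n\rangle},\qquad n=N-1,\dots,1. \tag{4}$$

Its output is $\hat{\mathcal X}_{\rm SeLRAP}=\mathcal Z^{(1)}$. Formula (4) is equation (18) of [6], with the pseudo-inverse prescribed there for rank-deficient unfoldings. When every $R_n$ equals one, the algorithm is SeROAP.

As in the definition of SeLRAP in [6], the two methods share one run of (2). They therefore use the same mode order and, if singular values are repeated, the same singular vectors. Any other common mode order reduces to ours by permuting the modes of $\mathcal X$.

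**Theorem 1** (Theorem 5 of [6]). *If $N=3$ and $\mathbf m=(1,L,L)$, then $\varepsilon_{\rm SeLRAP}\le\varepsilon_{\rm SeMP}$.*

The proof in [6] first splits $\mathbf X_{\langle1\rangle}$ along its dominant singular triplet to obtain a sufficient condition. It then expresses each intermediate tensor through SVD factors, and derives a Kronecker-product formula for the last projector. Finally, it evaluates both sides of the sufficient condition. None of these steps is needed below.

## 3. Analysis

### 3.1. The rank constraint

With $\mathbf A^{(n)}\triangleq\mathbf W^{(n)}_{\langle n\rangle}(\mathbf Z^{(n+1)}_{\langle n\rangle})^\dagger\in\mathbb C^{I_n\times R_n}$, formula (4) reads

$$\mathcal Z^{(n)}=\mathcal Z^{(n+1)}\bullet_n\mathbf A^{(n)}. \tag{5}$$

Thus SeLRAP keeps the core of SeMP and only changes its factors.

**Lemma 2.** $\operatorname{mrank}(\hat{\mathcal X}_{\rm SeLRAP})\le\mathbf m$.

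*Proof.* By (5), $\mathcal Z^{(1)}=\mathcal W^{(N+1)}\bullet_1\mathbf A^{(1)}\cdots\bullet_{N-1}\mathbf A^{(N-1)}\bullet_N\mathbf U^{(N)}$, and the $n$th factor has $R_n$ columns. ∎

### 3.2. Comparison with SeMP for arbitrary order and mrank

Theorem 1 is a special case of the next result.

**Theorem 3.** *Let $N\ge2$, $\mathcal X\in\bigotimes_{n=1}^N\mathbb C^{I_n}$ and $1\le R_n\le I_n$. If SeLRAP and SeMP share the dimension reduction stage (2), then*

$$\|\mathcal X-\hat{\mathcal X}_{\rm SeLRAP}\|_F^2\le\|\mathcal X-\hat{\mathcal X}_{\rm SeMP}\|_F^2 .$$

*This remains true if the $\mathbf U^{(n)}$ in (2) and (3) are arbitrary matrices with orthonormal columns.*

*Proof.* An orthogonal projection is a nearest point. Hence, by (4), $\mathbf Z^{(n)}_{\langle n\rangle}$ is nearest to $\mathbf W^{(n)}_{\langle n\rangle}$ among all matrices $\mathbf B\mathbf Z^{(n+1)}_{\langle n\rangle}$. Taking $\mathbf B=\mathbf U^{(n)}$ gives

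$$\|\mathcal W^{(n)}-\mathcal Z^{(n)}\|_F^2\le\|\mathcal W^{(n)}-\mathcal Z^{(n+1)}\bullet_n\mathbf U^{(n)}\|_F^2. \tag{6}$$

Next, put $\mathcal E^{(n)}\triangleq\mathcal W^{(n)}-\mathcal W^{(n+1)}\bullet_n\mathbf U^{(n)}$. The columns of $\mathbf U^{(n)}$ are orthonormal, and by (2) they are orthogonal to those of $\mathbf E^{(n)}_{\langle n\rangle}$. So, for every $\mathcal T$ of the size of $\mathcal W^{(n+1)}$, the Pythagorean theorem gives

$$\|\mathcal W^{(n)}-\mathcal T\bullet_n\mathbf U^{(n)}\|_F^2=\|\mathcal E^{(n)}\|_F^2+\|\mathcal W^{(n+1)}-\mathcal T\|_F^2. \tag{7}$$

We show by downward induction that $\|\mathcal W^{(n)}-\mathcal Z^{(n)}\|_F\le\|\mathcal W^{(n)}-\mathcal S^{(n)}\|_F$. For $n=N$, we have $\mathcal Z^{(N)}=\mathcal S^{(N)}$. For $n<N$,

$$
\begin{aligned}
\|\mathcal W^{(n)}-\mathcal Z^{(n)}\|_F^2
&\le\|\mathcal E^{(n)}\|_F^2+\|\mathcal W^{(n+1)}-\mathcal Z^{(n+1)}\|_F^2&&\text{by (6) and (7)}\\
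&\le\|\mathcal E^{(n)}\|_F^2+\|\mathcal W^{(n+1)}-\mathcal S^{(n+1)}\|_F^2&&\text{by induction}\\
&=\|\mathcal W^{(n)}-\mathcal S^{(n)}\|_F^2&&\text{by (7) and (3).}
\end{aligned}
$$

The case $n=1$ is the assertion. ∎

*Remark 4.* Identity (7), applied to modes $1,\dots,n-1$, shows that fitting $\mathcal W^{(n)}$ is equivalent to fitting $\mathcal X$ with the first $n-1$ factors held fixed. The projection stage is therefore one ALS sweep over the factors $N-1,\dots,1$, started at the SeMP solution with its core frozen.

### 3.3. Gain and distance from optimality

The proof of Theorem 1 is now complete, and the rest of this section draws consequences. We return to the singular vectors of subsection 2.2 and keep the shared stage (2). We shall use the Eckart–Young theorem [5]: if $\mathbf U$ consists of the first $R$ left singular vectors of $\mathbf W$, then $\mathbf U\mathbf U^H\mathbf W$ is nearest to $\mathbf W$, in Frobenius norm, among matrices of rank at most $R$.

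**Corollary 5.** *For all $N\geq 2$ and $\mathbf m$,*

$$\varepsilon_{\rm SeMP}-\varepsilon_{\rm SeLRAP}=\sum_{n=1}^{N-1}\|\mathcal Z^{(n)}-\mathcal Z^{(n+1)}\bullet_n\mathbf U^{(n)}\|_F^2. \tag{8}$$

*In particular, SeLRAP is strictly more accurate than SeMP unless their outputs coincide.*

*Proof.* The rows of $\mathbf W^{(n)}_{\langle n\rangle}-\mathbf Z^{(n)}_{\langle n\rangle}$ are orthogonal to the row space of $\mathbf Z^{(n+1)}_{\langle n\rangle}$. The two sides of (6) therefore differ by exactly the $n$th term of (8). This is the only slack introduced at step $n$ of the induction, and summing over $n$ gives (8). If all terms vanish, then the $\mathcal Z^{(n)}$ obey the recursion (3), so $\mathcal Z^{(1)}=\mathcal S^{(1)}$. ∎

The next bound is known for SeMP [9], whose argument we repeat. For SeLRAP, it was obtained in [6, Corollary 7] when $\mathbf m=(1,L,L)$.

**Corollary 6.** *For all $N\ge 2$ and $\mathbf m$, we have $\varepsilon_{\rm SeLRAP}\le N\varepsilon^\star$.*

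*Proof.* Iterating (7) with $\mathcal T=\mathcal S^{(n+1)}$ gives $\varepsilon_{\rm SeMP}=\sum_{n=1}^N\|\mathcal E^{(n)}\|_F^2$. Let $\operatorname{mrank}(\mathcal Y)\le\mathbf m$, and put

$$\mathcal Y^{(n)}=\mathcal Y\bullet_1\mathbf U^{(1)H}\cdots\bullet_{n-1}\mathbf U^{(n-1)H}.$$

The mode-$n$ unfolding of $\mathcal Y^{(n)}$ has rank at most $R_n$, and these products do not increase norms. By the Eckart–Young theorem,

$$\|\mathcal E^{(n)}\|_F\le\|\mathcal W^{(n)}-\mathcal Y^{(n)}\|_F\le\|\mathcal X-\mathcal Y\|_F .$$

Hence $\|\mathcal E^{(n)}\|_F^2\le\varepsilon^\star$ for each $n$, and Theorem 3 concludes. ∎

### 3.4. The case $\mathbf m=(1,L,L)$

For completeness, we also recover the comparison with THOSVD in [6, Corollary 6]. The second inequality below is Theorem 7.2 of [9], and we follow the idea of its proof.

**Corollary 7.** *Let $N=3$ and $\mathbf m=(1,L,L)$. Suppose that mode 1 is processed first, and that all three algorithms use the same dominant left singular vector $\mathbf u$ of $\mathbf X_{\langle1\rangle}$. Then*

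$$\varepsilon_{\rm SeLRAP}\le\varepsilon_{\rm SeMP}\le\varepsilon_{\rm THOSVD}\qquad\text{and}\qquad\varepsilon_{\rm SeLRAP}\le2\varepsilon^\star .$$

*Proof.* The first inequality is Theorem 3. The matrix $\mathbf W^{(3)}_{\langle3\rangle}$ has only $L$ columns, so $\mathcal E^{(3)}$ vanishes. The proof of Corollary 6 therefore gives the factor 2.

Now view $\mathcal W^{(2)}$ as an $I_2\times I_3$ matrix $\mathbf W$. Since $\mathcal E^{(3)}$ vanishes,

$$\hat{\mathcal X}_{\rm SeMP}=\mathbf u\otimes\big(\mathbf U^{(2)}\mathbf U^{(2)H}\mathbf W\big),\qquad\hat{\mathcal X}_{\rm THOSVD}=\mathbf u\otimes\big(\mathbf P^{(2)}\mathbf W\mathbf P^{(3)T}\big).$$

Both matrices in parentheses have rank at most $L$, and the first is nearest to $\mathbf W$ among such matrices. Identity (7) with $n=1$ gives $\varepsilon_{\rm SeMP}\le\varepsilon_{\rm THOSVD}$. ∎

*Remark 8.* Unlike Theorem 3, the comparison with THOSVD does not extend to every order and mrank. Take $\mathbf m=(1,1,1,1)$ and the $2\times2\times3\times4$ tensor whose nonzero entries are

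$$x_{1111}=2,\qquad x_{1222}=\sqrt3,\qquad x_{1233}=x_{2114}=\sqrt2 .$$

No fiber contains two nonzero entries, so every unfolding has orthogonal rows, and each truncation keeps the slice of largest norm. THOSVD retains $x_{1111}$, with squared error 7. SeMP selects the indices $1,2,2,2$ in turn, with squared error 8. Each projection (4) then keeps only a fiber through $(1,2,2,2)$, so SeLRAP returns the same tensor as SeMP.

## 4. Conclusion

The projection stage of SeLRAP refits the factors of SeMP one at a time, and such a refit cannot increase the error. This gives a short proof of the rank-$(1,L,L)$ theorem of Goulart and Comon, and removes its restrictions on order and mrank. Since only the orthonormality of the factors is used, the comparison also holds when the shared dimension reduction stage computes its orthonormal bases by approximate or randomized methods.
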